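# Low Rank and Sparse Matrix Recovery in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the convex programs of low rank and sparse matrix recovery can be solved, on every input, in nearly the time needed to multiply matrices. We consider a nuclear norm plus an $\ell_{2,1}$-norm plus an entrywise convex loss. This covers Robust Principal Component Analysis (RPCA), robust matrix completion and, after one SVD of the data, Low-Rank Representation (LRR). For $m\times n$ variables with $m\le n$, a randomized algorithm finds a $(1+\epsilon)$-optimal solution and a dual certificate in $\tilde O(nm^{\omega-1}/\epsilon)$ arithmetic operations. The bound involves no rank, incoherence, condition number or model parameter. The main tool is a reweighted recursive sweep over the entries of the dual matrix. It costs about one matrix product and converges linearly on a smoothed subproblem. For LRR we also prove that $\tilde O(1/\epsilon^2)$ SVDs suffice. Finally, we show that a smaller exponent for the general problem would give equally fast approximate multiplication of orthogonal matrices.

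## I. Introduction

Many tasks in computer vision and machine learning split a data matrix $X$ into a low rank part and a sparse part. Two standard models are RPCA [2] and LRR [3]:

$$\min_{Z,E}\ \|Z\|_*+\lambda\|E\|_1\quad\text{s.t. } X=Z+E,\tag{1}$$

$$\min_{Z,E}\ \|Z\|_*+\lambda\|E\|_{2,1}\quad\text{s.t. } X=XZ+E.\tag{2}$$

Here $\|\cdot\|_*$ sums the singular values, $\|\cdot\|_1$ the absolute entries, and $\|\cdot\|_{2,1}$ the Euclidean norms of the columns.

Lu, Lin and Yan [1] sought one fast, SVD-free solver for such problems with several non-smooth terms. Their Iteratively Reweighted Least Squares (IRLS) method costs $O(n^3)$ per iteration on LRR. In their experiments it took a little over one hundred iterations, almost regardless of the data, its size and $\lambda$. They proved convergence, but no rate. Is there a solver whose total cost on *every* input is that of a nearly dimension-free number of such iterations?

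We answer this question for the problem

$$\min_{Z,E\in\mathbb R^{m\times n}}\ \mathcal J(Z,E)=\|Z\|_*+\|E\|_{2,1}+\sum_{ij}g_{ij}(a_{ij}Z_{ij}+b_{ij}E_{ij}),\tag{3}$$

where $m\le n$, $n\ge2$ and $(a_{ij},b_{ij})\ne(0,0)$. Each $g_{ij}:\mathbb R\to[0,\infty]$ is closed, proper and convex, and is given on its domain by $O(1)$ linear or quadratic pieces. Equality and interval constraints are thus allowed. The optimal value is denoted by $\mathcal J^*$. Section V writes (1) and (2) in this form.

We count exact real arithmetic operations and comparisons, and $\tilde O$ hides powers of $\log(n/\epsilon)$. By $\omega>2$ we mean any exponent such that a bilinear algorithm multiplies $s\times s$ matrices in $O(s^\omega)$ operations. One may take $\omega=2.372$ [24], and a recent preprint [25] gives every $\omega>9/4$.

### A. Related Works

Let $m=n$. The worst-case guarantees known to us all lose a power of $n$ over matrix multiplication. Interior point methods [5] reach high accuracy, but their Newton systems have $\Theta(n^2)$ unknowns. Alternating direction methods [6], [7] and smoothing [8] have cheaper iterations, but their rates involve the Frobenius norm of a dual matrix. This matrix is bounded in spectral norm, so its Frobenius norm can be $\sqrt n$. For RPCA the resulting bound is $\tilde O(\sqrt n/\epsilon)$ SVDs, or $\tilde O(n^{\omega+1/2}/\epsilon)$ operations. Methods based on leading singular vectors [9] need $O(n/\epsilon^2)$ iterations for spectral norm minimization in relative scale, which is cubic work on dense matrices.

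Faster algorithms exist under recovery assumptions such as incoherence [12]. For nuclear norm IRLS, Kümmerle, Masak and Stöger [10] prove global linear convergence under a null space property, with a rate that depends on the dimension. Without assumptions, the IRLS bound of Ene and Vladu [11] for vectors grows like the cube root of the dimension.

The closest work in method is that of Sidford and Tian [13] on $\ell_\infty$ regression. They run coordinate descent, sampled by local smoothness, inside a proximal loop. We follow that plan, with an outer loop that is a nonquadratic proximal method of multipliers [14], [15]. Two obstacles arise for matrices. First, one entry of the gradient is expensive. We share this cost by a recursion like those used for graph matching [16], [17], but the recursion rules out independent sampling of coordinates. Second, matrix weights need not change by bounded factors under small steps. Theorem 1 overcomes both obstacles. Its proof is related to subspace correction [18] and random reordering [19] for linear systems. Theorem 4 uses the idea of boosting a crude approximation from [20], [21].

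### B. Contributions

- We solve (3) to relative error $\epsilon$ in $\tilde O(nm^{\omega-1}/\epsilon)$ operations, with no SVD and no assumption on the data (Theorem 3). To our knowledge, this is the first such bound for RPCA, LRR or nuclear norm matrix completion, even for constant $\epsilon$.
- We give a deterministic algorithm for LRR that uses $\tilde O(1/\epsilon^2)$ SVDs (Theorem 4).
- We show that solving (3) is at least as hard as approximately multiplying orthogonal matrices (Theorem 5).

## II. Smoothed Dual Problem

By rescaling the argument of $g_{ij}$, assume $\max\{|a_{ij}|,|b_{ij}|\}=1$. A *pair* is $P=(Z,E)$. Pairs carry the Frobenius inner product and the mutually dual norms

$$|P|_1=\|Z\|_*+\|E\|_{2,1},\qquad |P|_\infty=\max\{\|Z\|,\ \max_j\|E_j\|_2\},$$

where $\|\cdot\|$ is the spectral norm and $E_j$ is the $j$-th column. With $\circ$ the entrywise product, let $\mathcal CY=(a\circ Y,b\circ Y)$. Its adjoint is $\mathcal C^*P=a\circ Z+b\circ E$. Placing each entry in a component whose coefficient is $\pm1$ gives a linear map $\mathcal R$ with $\mathcal C^*\mathcal RY=Y$ and $|\mathcal RY|_1\le\|Y\|_1$.

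Write $\mathcal J(P)=|P|_1+g(\mathcal C^*P)$, and let $\psi(Y)=g^*(-Y)=\sum_{ij}\psi_{ij}(Y_{ij})$, where $g^*$ is the convex conjugate. Each $\psi_{ij}$ again has $O(1)$ explicit linear or quadratic pieces. Since $g\ge0$ and $-\psi(Y)\le g(\mathcal C^*P)+\langle P,\mathcal CY\rangle$ for all $P$, we have

$$\psi(0)\le0,\qquad -\psi(Y)\le\max\{1,|\mathcal CY|_\infty\}\,\mathcal J^*.\tag{4}$$

So any $Y$ with $|\mathcal CY|_\infty\le1$ certifies the lower bound $-\psi(Y)$.

We smooth this constraint. For a matrix $A$, let $\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. For a pair, let $\hat P$ be block diagonal with blocks $\hat Z,\hat E_1,\dots,\hat E_n$. It has order $N=m+n+n(m+1)$, its spectrum is symmetric about zero, and $\|\hat P\|=|P|_\infty$. For an even integer $k\ge2$, define

$$\phi(x)=\Big(\frac{x+5}{8}\Big)^k,\qquad \Phi(P)=\operatorname{Tr}\phi(\hat P),\qquad V_P=\phi(\hat P)^{1/2}.\tag{5}$$

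The function $\operatorname{Tr}\phi(\cdot)$ is convex on symmetric matrices, and $\langle\nabla\Phi(P),D\rangle=\operatorname{Tr}(\phi'(\hat P)\hat D)$. We call $\phi(\hat P)$ the *weight matrix*.

Given a number $T$ of outer iterations, put $\xi=1/(10T)$, and let $k$ be the least positive even integer with

$$(N+38k)(7/8)^k\le\xi.\tag{6}$$

Then $k$ has the order of $\log(nT)$. Also $k\ge40$, so $\phi(4)>100$. At iteration $t$ we hold a pair $\Theta_t$ and a matrix $Y_t$, and we minimize

$$F_t(Y)=\underbrace{\Phi(\Theta_t+\mathcal CY)}_{f(Y)}+\underbrace{\psi(Y)+\frac1{2m}\|a\circ(Y-Y_t)\|_F^2}_{\chi(Y)=\sum_{ij}\chi_{ij}(Y_{ij})}.\tag{7}$$

## III. Reweighted Sweep Algorithm

A sweep updates the entries of $Y$ one at a time. Rows and columns of large weight need more attention, so we first duplicate them.

Consider the weight matrix at $\Theta_t+\mathcal CY$. Let $w_1,\dots,w_m,w'_1,\dots,w'_n$ be the diagonal of its first block. Take $r_i=\lceil mw_i\rceil$ copies of row $i$ and $c_j=\lceil mw'_j\rceil$ copies of column $j$. Increase $r_1$ and $c_1$ as little as possible so that the totals $m',n'$ are powers of two with $m'\le n'$. Lemma 2 will show that the weights are positive with sum at most 19. Hence $m'\le40m$ and $n'\le40n$.

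Each position $e$ of an $m'\times n'$ array $U$ is a copy of some entry $(i,j)$. Put $p_e=1/(r_ic_j)$ and $\chi_e=\chi_{ij}$. Let $\mathcal AU$ be the $m\times n$ matrix obtained by averaging the copies of each entry. The copies are separate variables of the convex function

$$\tilde F(U)=f(\mathcal AU)+\sum_e p_e\chi_e(U_e)\ \ge\ F_t(\mathcal AU).\tag{8}$$

Equality holds when all copies of each entry agree.

> **Algorithm 1: One sweep for (7)**
>
> **Input:** $Y$ and a tolerance $\nu>0$.
>
> 1. Form $U$ by copying the rows and columns of $Y$. Order its rows and its columns by independent uniform permutations.
> 2. Call Visit on the whole array, and return $\mathcal AU$.
>
> **Visit($B$), for a single position $B$:** minimize $\tilde F$ over this position to additive error $\nu/(m'n')$, without increasing $\tilde F$.
>
> **Visit($B$), for a larger block $B$:**
>
> 1. Let $U^{\rm in}$ be the current array.
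> 2. Halve the longer side of $B$ (the columns, if $B$ is square). Visit the first half, then the second. Call the result $U'$.
> 3. Set $U$ to whichever of $U'$ and $(U^{\rm in}+U')/2$ has the smaller $\tilde F$.

The visited blocks form a binary tree of depth $h=\log_2(m'n')$. The midpoint test ensures that the weight matrix cannot move far during a visit unless the objective decreases.

The outer loop uses an SVD-free substitute for singular value thresholding. Let $q(x)$ be the odd polynomial obtained from $u=x/4$ by $k$ Newton–Schulz steps $u\mapsto u(3-u^2)/2$ [22]. Put

$$K=3000\,k^2\log_2^2(3200mn),\qquad L=4\phi''(5),$$

and let $C_0$ be a sufficiently large absolute constant.

> **Algorithm 2: Solving (3) when $\mathcal J^*\le1$**
>
> **Initialize:** $\Theta_0=0$, $Y_0=0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Starting from zero, run $\lceil C_0Kk\rceil$ sweeps on $F_t$ with $\nu=2^{-C_0k}$. Call the result $Y$.
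> 2. Compute, entry by entry,
> $$Y_{t+1}=\arg\min_{Y'}\ \langle\nabla f(Y),Y'\rangle+\tfrac L2\|Y'-Y\|_F^2+\chi(Y').$$
> 3. Set $G_{t+1}=\nabla\Phi(\Theta_t+\mathcal CY)+L\mathcal R(Y_{t+1}-Y)$ and $P_{t+1}=G_{t+1}+\frac1m\big(a\circ(Y_{t+1}-Y_t),\,0\big)$.
> 4. With $\Theta'=\Theta_t+\mathcal CY_{t+1}$, define $\Theta_{t+1}$ by $\hat\Theta_{t+1}=\hat\Theta'-q(\hat\Theta')$.
>
> **Output:** the averages $\bar P_T$ of $P_1,\dots,P_T$ and $\bar Y_T$ of $Y_1,\dots,Y_T$.

Step 4 defines a pair because $q$ is odd. Matrices of order $N$ are never formed.

## IV. Algorithmic Analysis

We first give some lemmas and then the convergence results. All proofs are in the Appendix. The first lemma controls $\Phi$ through the square root of the weight matrix.

**Lemma 1.** *Let $k\ge2$ be even, let $|P|_\infty,|Q|_\infty\le4$, and put $\Delta=V_P-V_Q$. For every pair $D$,*

$$\Phi(P)-\Phi(Q)-\langle\nabla\Phi(Q),P-Q\rangle\ge\|\Delta\|_F^2,\tag{9}$$

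$$|\langle\nabla\Phi(P)-\nabla\Phi(Q),D\rangle|\le k\|\Delta\|_F\big(2\|V_P\hat D\|_F+|D|_\infty\|\Delta\|_F\big),\tag{10}$$

$$\|V_P(\hat P-\hat Q)\|_F\le9\|\Delta\|_F.\tag{11}$$

In Lemmas 2–5 and Theorem 1 we fix $t$ and assume

$$\mathcal J^*\le1,\qquad \Lambda_t:=\operatorname{Tr}\phi(\hat\Theta_t+\mathrm{Id})+\frac1{2m}\|a\circ Y_t\|_F^2\le12.\tag{12}$$

Theorem 2 shows that (12) persists. Let $\mathcal K=\{Y:F_t(Y)\le12\}$ and $F_t^*=\min F_t$.

**Lemma 2.** *The set $\mathcal K$ contains $0$. Every $Y\in\mathcal K$ satisfies*

$$|\Theta_t+\mathcal CY|_\infty\le4,\qquad|\mathcal CY|_\infty\le7,\qquad f(Y)\le19,\qquad F_t(Y)\ge-7.$$

Consider a sweep from $Y\in\mathcal K$. For a block $B=I\times J$, let $S_I$ be the diagonal matrix whose $i$-th entry is the fraction of the copies of row $i$ that lie in $I$. Define $S'_J$ in the same way for columns. For $D\in\mathbb R^{m\times n}$, put

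$$D_B=S_IDS'_J,\qquad H_B=\widehat{\mathcal CD_B}.$$

Then $D_B=\sum_{e\in B}D_e$, where $D_e$ is the matrix of the single-position block $e$, and $D_B=D$ at the root. The next lemma says that cutting $D$ into blocks loses no dimension factor.

**Lemma 3.** *Fix $D$ before the permutations are drawn, and let $V=V_{\Theta_t+\mathcal CY}$. With sums over the blocks at any one depth,*

$$\sum_BH_B^2\preceq|\mathcal CD|_\infty^2\,\mathrm{Id},\tag{13}$$

$$\mathbb E\sum_B\|VH_B\|_F^2\le2\|V\widehat{\mathcal CD}\|_F^2+\frac2m\|a\circ D\|_F^2.\tag{14}$$

**Theorem 1.** *A sweep from $Y\in\mathcal K$ returns $Y^+$ with $F_t(Y^+)\le F_t(Y)$ and*

$$\mathbb E\,[F_t(Y^+)-F_t^*]\le(1-1/K)\,(F_t(Y)-F_t^*)+\nu.$$

**Lemma 4.** *If $\log(1/\nu)=O(k)$, a sweep from a point of $\mathcal K$ takes $O(k^3nm^{\omega-1})$ operations. So do Steps 2–4 of Algorithm 2.*

**Lemma 5.** *With probability at least $1-1/(Tn^3)$, we have $Y_{t+1}\in\mathcal K$ and*

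$$-\mathcal C^*P_{t+1}\in\partial\psi(Y_{t+1}),\qquad|G_{t+1}-\nabla\Phi(\Theta_t+\mathcal CY_{t+1})|_1\le\xi.\tag{15}$$

**Theorem 2.** *Let $\mathcal J^*\le1$. With probability at least $1-n^{-3}$, condition (12) holds throughout Algorithm 2, and*

$$\mathcal J(\bar P_T)\le-\psi(\bar Y_T)+8/T,\qquad|\mathcal C\bar Y_T|_\infty\le1+4/T.$$

A short search for the scale of $\mathcal J^*$ now gives our main result.

**Theorem 3.** *There is a randomized algorithm with the following guarantee for every instance of (3) and every $0<\epsilon\le1$. With probability at least $1-1/n$, it stops within*

$$O\big(nm^{\omega-1}\,\epsilon^{-1}\log^9(n/\epsilon)\big)$$

*operations and returns $(Z,E)$ and $Y$ such that $|\mathcal CY|_\infty\le1$ and*

$$\mathcal J(Z,E)\le(1+\epsilon)\,(-\psi(Y))\le(1+\epsilon)\,\mathcal J^*.$$

In particular, all constraints encoded in the $g_{ij}$ hold exactly. With classical multiplication and $m=n$, the total cost is that of $\tilde O(1/\epsilon)$ iterations of the method in [1].

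## V. Applications

### A. RPCA and Matrix Completion

The following models are instances of (3). If an entry is unobserved, set $g_{ij}=0$.

| Model | $a_{ij}$ | $b_{ij}$ | $g_{ij}(x)$ |
|---|---|---|---|
| RPCA, robust matrix completion | $1$ | $0$ | $\lambda\lvert X_{ij}-x\rvert$ |
| Exact matrix completion | $1$ | $0$ | $0$ if $x=X_{ij}$, else $\infty$ |
| Noisy matrix completion | $1$ | $0$ | $\lambda(X_{ij}-x)^2$ |
| Outlier pursuit [4] | $1$ | $1/\lambda$ | $0$ if $x=X_{ij}$, else $\infty$ |

Huber, hinge and quantile losses, entrywise weights, and an added penalty $\|Z\|_1$ are also covered.

### B. Low-Rank Representation

We use the usual reduction [3]. Let $X=Q_1\Sigma Q_2^T$ be a skinny SVD, with $X$ of rank $m$. In (2), replacing $Z$ by $Q_2Q_2^TZ$ preserves feasibility and does not increase the objective. Moreover, the columns of $E$ lie in the range of $Q_1$. With $Z=Q_2Z'$ and $E=Q_1E'/\lambda$, problem (2) becomes

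$$\min_{Z',E'\in\mathbb R^{m\times n}}\|Z'\|_*+\|E'\|_{2,1}\quad\text{s.t. }\lambda\Sigma Z'+E'=\lambda\Sigma Q_2^T.\tag{16}$$

This is an instance of (3). Thus one SVD and $\tilde O(nm^{\omega-1}/\epsilon)$ operations solve LRR in factored form, whatever $\lambda$ and the condition number of $X$ are. The inductive RPCA model of [1] is LRR for $X^T$.

A sweep is sequential. For LRR there is also an algorithm made of few whole-matrix operations.

**Theorem 4.** *For $0<\epsilon\le1$, a deterministic algorithm finds a feasible point of (16) of cost at most $(1+\epsilon)\mathcal J^*$. It uses $\tilde O(1/\epsilon^2)$ SVDs, matrix products and entrywise or columnwise operations, all on matrices of size at most $m\times n$.*

### C. Comparison with Matrix Multiplication

**Theorem 5.** *Let $A,B$ be $n\times n$ orthogonal matrices and $0<\epsilon\le1$. If $C$ is a $(1+\epsilon)$-optimal solution of the completion problem*

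$$\min_C\ \left\|\begin{pmatrix}\mathrm{Id}&B\\A&C\end{pmatrix}\right\|_*,$$

*then $\|C-AB\|_*\le\sqrt{12\epsilon}\,\|AB\|_*$.*

So an $n^c\operatorname{poly}(1/\epsilon)$ algorithm for (3) would multiply orthogonal matrices to any fixed relative error in $O(n^c)$ operations. We know of no such algorithm with an exponent below that of exact multiplication. This is evidence that the exponent in Theorem 3 is the right one, but it is not an unconditional lower bound.

## VI. Conclusions and Future Work

Up to logarithmic factors, the standard convex models of low rank and sparse recovery cost $1/\epsilon$ matrix products on every input. The result concerns arithmetic complexity. Its constants and logarithmic factors are large, we have not analyzed rounding errors, and we report no experiments. It remains open whether $1/\epsilon$ can be replaced by $\log(1/\epsilon)$, and whether Theorem 4 holds for RPCA.

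## Appendix

### A. Proof of Lemma 1

Let $v=\sqrt\phi$ and $s,u\in[-4,4]$. Since $v$ is positive and convex there,

$$\phi(s)-\phi(u)-\phi'(u)(s-u)\ge v(s)^2-v(u)^2-2v(u)(v(s)-v(u))=(v(s)-v(u))^2.$$

Since $0\le\phi''\le k\phi'$ on $[-4,4]$,

$$|\phi'(s)-\phi'(u)|\le k\,|v(s)-v(u)|\,(v(s)+v(u)).$$

For $x,y\in[1,9]$ we have $|x^{k/2}-y^{k/2}|\ge x^{k/2-1}|x-y|$. Hence

$$v(s)\,|s-u|\le9\,|v(s)-v(u)|.$$

We pass to matrices as in Klein's inequality. Let $(s_i,x_i)$ and $(u_j,y_j)$ be orthonormal eigensystems of $\hat P$ and $\hat Q$. For every function $\theta$,

$$x_i^T(\theta(\hat P)-\theta(\hat Q))y_j=(\theta(s_i)-\theta(u_j))\,x_i^Ty_j.$$

Multiply the first scalar inequality and the square of the third by $(x_i^Ty_j)^2$, and sum over $i,j$. This gives (9) and (11). The left side of (10) equals

$$\Big|\sum_{ij}(\phi'(s_i)-\phi'(u_j))\,(x_i^Ty_j)\,(x_i^T\hat Dy_j)\Big|.$$

By the second scalar inequality and Cauchy–Schwarz, this is at most $k\|\Delta\|_F(\|V_P\hat D\|_F+\|V_Q\hat D\|_F)$. Substituting $V_Q=V_P-\Delta$ gives (10). ∎

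### B. Proof of Lemma 2

By (12), $\phi(|\Theta_t|_\infty+1)\le12<\phi(4)$, so $|\Theta_t|_\infty\le3$. As $\phi$ increases on $[-5,\infty)$ and $\psi(0)\le0$, we get $F_t(0)\le\Lambda_t\le12$.

Let $Y\in\mathcal K$ and $\rho=|\Theta_t+\mathcal CY|_\infty$. Then $|\mathcal CY|_\infty\le\rho+3$, and (4) gives

$$\phi(\rho)\le f(Y)\le12-\psi(Y)\le\rho+15.$$

For $\rho\ge4$ we have $\phi(\rho)\ge\phi(4)(\rho+5)/9>\rho+15$. Hence $\rho\le4$, and the other three bounds follow. In particular $\mathcal K$ is compact, so $F_t$ has a minimizer. ∎

### C. Proof of Lemma 3

The blocks at one depth are all the products $I\times J$ from two partitions into parts of equal size. The matrices $S_I$ are diagonal, nonnegative and sum to $\mathrm{Id}$. So $\sum_IS_I^2\preceq\mathrm{Id}$, and likewise for the $S'_J$. Let $A=a\circ D$ and $A_B=S_IAS'_J=a\circ D_B$. Then

$$\sum_BA_BA_B^T\preceq\sum_IS_IAA^TS_I\preceq\|A\|^2\,\mathrm{Id}.\tag{17}$$

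The same argument applies to $\sum_BA_B^TA_B$, and to each column of $b\circ D$ viewed as an $m\times1$ matrix. As $\hat A_B^2=\operatorname{diag}(A_BA_B^T,A_B^TA_B)$, this proves (13).

For (14), write $\|VH_B\|_F^2=\operatorname{Tr}(V^2H_B^2)$ and treat the diagonal blocks of $V^2$ separately.

Let $W$ be the upper left $m\times m$ part of the first block. Let $\pi$ be the probability that two given distinct row copies lie in the same part. Then

$$\mathbb E\sum_IS_IWS_I=\pi W+(1-\pi)\operatorname{diag}(w_i/r_i)\preceq W+\mathrm{Id}/m.$$

With the first inequality of (17), this gives

$$\mathbb E\sum_B\operatorname{Tr}(WA_BA_B^T)\le\operatorname{Tr}(WAA^T)+\|A\|_F^2/m.$$

The lower right part is treated in the same way, using $w'_j/c_j\le1/m$.

Any other block of $V^2$ is $\phi(\hat\theta)$ for a column $\theta=\rho x$ with $\|x\|_2=1$. Its last diagonal entry is $w=(\phi(\rho)+\phi(-\rho))/2\ge\phi(0)$. Its upper left part is $wxx^T+\phi(0)(\mathrm{Id}-xx^T)\preceq w\,\mathrm{Id}$. Let $d$ and $d_B$ be the corresponding columns of $b\circ D$ and $b\circ D_B$. Then

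$$\sum_B\operatorname{Tr}(\phi(\hat\theta)\hat d_B^2)\le2w\sum_B\|d_B\|_2^2\le2w\|d\|_2^2\le2\operatorname{Tr}(\phi(\hat\theta)\hat d^2).$$

Adding all the blocks proves (14). ∎

### D. Proof of Theorem 1

The function $\tilde F$ never increases. By (8) and convexity, $F_t(Y^+)\le F_t(Y)$, and all arrays considered below have their averages in $\mathcal K$. So Lemma 1 applies to them.

Write $V(U)=V_{\Theta_t+\mathcal{CA}U}$ and $\Gamma(U)=\nabla f(\mathcal AU)$, and let $V,\Gamma$ be their initial values. Let $U_B^{\rm in}$ and $U_B^{\rm out}$ be the arrays before and after the visit to $B$. Put

$$\delta_B=\tilde F(U_B^{\rm in})-\tilde F(U_B^{\rm out}),\qquad\Delta_B=V(U_B^{\rm out})-V(U_B^{\rm in}).$$

For a leaf $e$, let $U_e^\circ$ be the result of an exact minimization over that position, starting from $U_e^{\rm in}$. Define $\delta_e^\circ$ and $\Delta_e^\circ$ with $U_e^\circ$ in place of $U_e^{\rm out}$. Finally, let $\delta=\delta_{\rm root}+\nu$.

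*Step 1: movement of the weights.* At an internal block $B$, let $M=(U_B^{\rm in}+U')/2$. We have $\tilde F(U')\le\tilde F(U_B^{\rm in})$. Apply (9) twice with base point $M$. The linear terms cancel, and we get

$$\delta_B\ge\frac{\tilde F(U_B^{\rm in})+\tilde F(U')}2-\tilde F(M)\ge\frac{\|V(U_B^{\rm in})-V(M)\|_F^2+\|V(U')-V(M)\|_F^2}2.$$

Thus $\|\Delta_B\|_F^2\le4\delta_B$, whichever array is kept. At a leaf, optimality of $U_e^\circ$ and (9) give $\|\Delta_e^\circ\|_F^2\le\delta_e^\circ$. For the same reason $\|V(U_e^{\rm out})-V(U_e^\circ)\|_F^2\le\delta_e^\circ$, so $\|\Delta_e\|_F^2\le4\delta_e^\circ$.

The decrease at a block is at least the sum of the decreases at its children. Also $\delta_e^\circ\le\delta_e+\nu/(m'n')$. Therefore, for every depth $l$,

$$\sum_{B\text{ at depth }l}\|\Delta_B\|_F^2\le4\delta,\qquad\sum_e\|\Delta_e^\circ\|_F^2\le\sum_e\delta_e^\circ\le\delta.\tag{18}$$

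*Step 2: the direction to the optimum.* Fix a minimizer $Y^*$ of $F_t$. Put $D=Y^*-Y$ and $\gamma=F_t(Y)-F_t^*$. Lemma 2 gives $|\mathcal CD|_\infty\le8$. Optimality of $Y^*$, with (9) and (11), gives

$$\gamma\ge\tfrac1{81}\|V\widehat{\mathcal CD}\|_F^2+\tfrac1{2m}\|a\circ D\|_F^2.$$

Let $M_l^2=\sum_{B\text{ at depth }l}\|VH_B\|_F^2$. By (14),

$$\mathbb EM_l^2\le162\gamma.\tag{19}$$

For a second child $A$, denote its sibling by $A'$. Then $U_A^{\rm in}=U_{A'}^{\rm out}$, and $U_{A'}^{\rm in}$ is the array on entering their parent. Hence

$$V(U_B^{\rm in})=V+\sum_{A\supseteq B,\ A\text{ a second child}}\Delta_{A'}.\tag{20}$$

Let $A$ range over the second children at one depth $l'\le l$, and $B$ over the blocks at depth $l$. By (13) and (18),

$$\sum_A\sum_{B\subseteq A}\|\Delta_{A'}H_B\|_F^2\le64\sum_A\|\Delta_{A'}\|_F^2\le256\delta.$$

The triangle inequality over the at most $h$ values of $l'$ now gives

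$$\Big(\sum_{B\text{ at depth }l}\|V(U_B^{\rm in})H_B\|_F^2\Big)^{1/2}\le M_l+16h\sqrt\delta.\tag{21}$$

*Step 3: optimality at the leaves.* Let $e$ be a copy of $(i,j)$. Until it is visited, it holds the value $y=Y_{ij}$. Let $y^\circ$ be its value in $U_e^\circ$, and put $y^*=Y^*_{ij}$ and $x=\Gamma(U_e^\circ)_{ij}$. Then $-x\in\partial\chi_e(y^\circ)$. This and the convexity of $f$ give

$$\chi_e(y^*)\ge\chi_e(y^\circ)-x(y^*-y^\circ),\qquad\delta_e^\circ\ge p_e\big[x(y-y^\circ)+\chi_e(y)-\chi_e(y^\circ)\big].$$

Together these imply

$$p_e[\chi_e(y)-\chi_e(y^*)]\le\delta_e^\circ+\langle\Gamma(U_e^\circ),D_e\rangle.$$

Sum over $e$ and add $f(Y)-f(Y^*)\le-\langle\Gamma,D\rangle$. We obtain $\gamma\le\delta+\sum_e\langle\Gamma(U_e^\circ)-\Gamma,D_e\rangle$. Telescoping $\Gamma$ as in (20) turns this into

$$\gamma\le\delta+\sum_{A\text{ a second child}}\langle\Gamma(U_A^{\rm in})-\Gamma(U_{A'}^{\rm in}),D_A\rangle+\sum_e\langle\Gamma(U_e^\circ)-\Gamma(U_e^{\rm in}),D_e\rangle.\tag{22}$$

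*Step 4: summation.* By (10), the term of $A$ in (22) is at most

$$k\|\Delta_{A'}\|_F\big(2\|V(U_A^{\rm in})H_A\|_F+8\|\Delta_{A'}\|_F\big).$$

The term of $e$ in the last sum has the same bound, with $\Delta_e^\circ$ and $V(U_e^{\rm in})H_e$. Form $h+1$ groups of terms: one for each depth in the first sum, and one for the last sum. By Cauchy–Schwarz, (18) and (21), a group at depth $l$ contributes at most $4kM_l\sqrt\delta+(64h+32)k\delta$. Take expectations and use (19):

$$\gamma\le4k(h+1)\sqrt{162\gamma\,\mathbb E\delta}+65k(h+1)^2\,\mathbb E\delta\le\frac\gamma2+1361k^2(h+1)^2\,\mathbb E\delta.$$

Since $h+1\le\log_2(3200mn)$, we get $\mathbb E\delta\ge\gamma/K$. Finally, (8) gives $F_t(Y^+)\le F_t(Y)-\delta+\nu$. ∎

### E. Proof of Lemma 4

For $Z\in\mathbb R^{m\times n}$, an odd polynomial in $\hat Z$ has upper right block $p(ZZ^T)Z$ for some polynomial $p$. An even one has diagonal blocks of the forms $p(ZZ^T)$ and $c\,\mathrm{Id}+Z^Tp_1(ZZ^T)Z$. So the weights $w_i,w'_j$, the gradient $\nabla\Phi$ and the $k$ Newton–Schulz steps need $O(k)$ products, each of cost $O(nm^{\omega-1})$. The column blocks cost $O(kmn)$. This covers Steps 2–4 and the start of a sweep.

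During a sweep, maintain $(Z,E)=\Theta_t+\mathcal{CA}U$ and the numbers $\|E_j\|_2^2$. The term $\operatorname{Tr}\phi(\hat E_j)$ is a polynomial in $\|E_j\|_2^2$. At a block $B$, these terms, the separable terms and the bookkeeping cost $O(k|B|)$, or $O(khmn)$ in total.

It remains to compute differences of $\operatorname{Tr}\phi(\hat Z)$. Work in the ring $\mathbb R[z]/(z^{k+1})$, where an operation or a formal logarithm costs $O(k^2)$. Since

$$-\log\det(\mathrm{Id}-z\hat Z)=\sum_{l=1}^k\frac{z^l}{l}\operatorname{Tr}\hat Z^l,$$

the quantity $\operatorname{Tr}\phi(\hat Z)$ is a known affine function of this logarithm. All matrices inverted below are congruent to $\mathrm{Id}$ modulo $z$. Hence block recursion without pivoting [23] computes their inverses and determinants in $O(s^\omega)$ ring operations at order $s$.

*Blocks with more than $m'$ columns.* Here we maintain $ZZ^T$ and use $\det(\mathrm{Id}-z\hat Z)=\det(\mathrm{Id}-z^2ZZ^T)$. After a change in at most $s$ columns, with $s\ge m'$, updating $ZZ^T$ costs $O(sm^{\omega-1})$. Each of the $O(\log n)$ depths therefore costs $O(k^2nm^{\omega-1})$.

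*Smaller blocks.* Let $T_B$ be the Schur complement of $\mathrm{Id}-z\hat Z$ onto the indices of those original rows and columns that have a copy in $B$. If $B$ is $m'\times m'$ and $Z_B$ consists of its distinct original columns, then

$$T_B=\begin{pmatrix}\mathrm{Id}-z^2(ZZ^T-Z_BZ_B^T)&-zZ_B\\-zZ_B^T&\mathrm{Id}\end{pmatrix}.$$

During the visit to any $B$, the matrix $\hat Z$ changes only in the principal submatrix on these indices. So $\det(\mathrm{Id}-z\hat Z)/\det T_B$ stays constant, and $T_B$ changes by $-z$ times the change in that submatrix. The matrix of a child is a Schur complement of the current $T_B$. Thus a block with longer side $s$ needs $O(s^\omega)$ ring operations to prepare its children and perform its midpoint test. There are $O(mn/s^2)$ such blocks. Summing over the powers of two $s\le m'$ gives $O(nm^{\omega-1})$ ring operations.

*Leaves.* Let $u$ be the change in the corresponding entry of $\mathcal AU$. As a function of $u$, $f$ is a polynomial of degree at most $k$. Since $T_B$ is $2\times2$, its determinant is quadratic in $u$. The recurrence for the formal logarithm then yields this polynomial, up to a constant, in $O(k^3)$ operations.

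By Lemma 2, an exact minimizer has $|u|\le8$. On that interval $|df/du|\le Nk3^k=2^{O(k)}$. So $O(k)$ bisection steps, using one-sided derivatives and the domain of $\chi_e$, find an interval that contains a minimizer and on which $f$ varies by at most $\nu/(m'n')$. Minimize $\chi_e$ over this interval, and keep the old value if it gives a smaller $\tilde F$. The leaves cost $O(k^3mn)$ in total. ∎

### F. Proof of Lemma 5

The initial gap is at most 19 by Lemma 2. By Theorem 1, the gap $\gamma$ after Step 1 satisfies $\mathbb E\gamma\le19e^{-C_0k}+K2^{-C_0k}$. All of $N,T,K,L$ are $2^{O(k)}$. For large $C_0$, Markov's inequality gives $\gamma\le\xi^2/(8NL)$ with the stated probability. Assume this event.

On the Frobenius unit ball around $Y$ we have $|\Theta_t+\mathcal CY'|_\infty\le5$. For $|P|_\infty,|Q|_\infty\le5$, the eigenbasis identity in Appendix A gives

$$\|\phi'(\hat P)-\phi'(\hat Q)\|_F\le\phi''(5)\|\hat P-\hat Q\|_F.\tag{23}$$

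Also $\|\widehat{\mathcal CD}\|_F\le2\|D\|_F$. So $\nabla f$ is $L$-Lipschitz on the ball.

Add a constant to the objective of Step 2 so that it equals $F_t$ at $Y$. It then majorizes $F_t$ on the ball. It is $L$-strongly convex with minimizer $Y_{t+1}$. So at distance $u$ from $Y$ on the segment to $Y_{t+1}$, its value is at most $F_t(Y)-Lu^2/2$.

Put $\rho=\|Y_{t+1}-Y\|_F$ and $u=\min\{1,\rho\}$. We get $Lu^2/2\le\gamma<L/2$. Hence $u=\rho\le\sqrt{2\gamma/L}$ and $Y_{t+1}\in\mathcal K$.

The inclusion in (15) is the optimality condition of Step 2. By (23) and the bound on $\mathcal R$, the error in (15) is at most

$$\sqrt N\,L\rho+\sqrt{mn}\,L\rho\le\sqrt{8NL\gamma}\le\xi.\qquad∎$$

### G. Proof of Theorem 2

Let $\zeta=\phi(2)=(7/8)^k$. Then $\Lambda_0=N\phi(1)\le\xi$. Suppose that (12) and the conclusion of Lemma 5 hold for all $t<s$, where $1\le s\le T$. We prove the two bounds with $s$ in place of $T$, and also $\Lambda_s\le12$. Induction and a union bound then finish the proof.

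*The shrinkage step.* The map $u\mapsto u(3-u^2)/2$ preserves $[0,1]$. It multiplies $1-u$ by $(1-u)(2+u)/2$, which is less than $7/8$ on $[1/4,1]$. So $0\le q\le1$ on $[0,4]$, and $q\ge1-\zeta$ on $[1,4]$. Since $|\Theta'|_\infty\le4$, it follows that

$$|\Theta'-\Theta_{t+1}|_\infty\le1,\qquad|\Theta_{t+1}|_\infty\le4.\tag{24}$$

Let $x$ be an eigenvalue of $\hat\Theta'$. If $x\le1$, then $x-q(x)+1\in[-3,2]$, where $\phi\le\zeta$. If $x>1$, then $\phi(x-q(x)+1)\le\phi(x+\zeta)\le(1+2k\zeta)\phi(x)$. As $\Phi(\Theta')\le19$, condition (6) gives

$$\operatorname{Tr}\phi(\hat\Theta_{t+1}+\mathrm{Id})\le\Phi(\Theta')+\xi.\tag{25}$$

*One iteration.* The matrix $\phi'(\hat\Theta')$ is positive semidefinite, so its trace is at least $|\nabla\Phi(\Theta')|_1$. Convexity, (15) and $|\mathcal CY_{t+1}|_\infty\le7$ give

$$\begin{aligned}\operatorname{Tr}\phi(\hat\Theta_t+\mathrm{Id})-\Phi(\Theta')&\ge\operatorname{Tr}\big(\phi'(\hat\Theta')(\mathrm{Id}-\widehat{\mathcal CY_{t+1}})\big)\\&\ge|G_{t+1}|_1-\langle G_{t+1},\mathcal CY_{t+1}\rangle-8\xi.\end{aligned}$$

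The inclusion in (15) gives equality in the Fenchel–Young inequality:

$$\begin{aligned}g(\mathcal C^*P_{t+1})+\psi(Y_{t+1})&=-\langle P_{t+1},\mathcal CY_{t+1}\rangle\\&\le-\langle G_{t+1},\mathcal CY_{t+1}\rangle+\frac{\|a\circ Y_t\|_F^2-\|a\circ Y_{t+1}\|_F^2}{2m}.\end{aligned}$$

Combining these with (25), we get

$$|G_{t+1}|_1+g(\mathcal C^*P_{t+1})+\psi(Y_{t+1})\le\Lambda_t-\Lambda_{t+1}+9\xi.\tag{26}$$

*Averaging.* We have $s\bar P_s=\sum_{t=1}^sG_t+\frac1m(a\circ Y_s,0)$ and $\|a\circ Y_s\|_*\le7m$. Summing (26) and using the convexity of $g$ and $\psi$ yields

$$s\big(\mathcal J(\bar P_s)+\psi(\bar Y_s)\big)+\Lambda_s\le7+10s\xi\le8.\tag{27}$$

By (24), $s\,\mathcal C\bar Y_s$ is the sum of $\Theta_s$ and $s$ pairs of norm at most one. So $|\mathcal C\bar Y_s|_\infty\le1+4/s$. Then (4) gives $\mathcal J(\bar P_s)+\psi(\bar Y_s)\ge-4/s$, and (27) gives $\Lambda_s\le12$. Since $\Lambda_s\ge0$, (27) also gives the bound on $\mathcal J(\bar P_s)$. ∎

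### H. Proof of Theorem 3

Compute $\tau=\sum_{ij}\min_x(|x|+g_{ij}(x))$. The map $\mathcal R$ shows that $\mathcal J^*\le\tau$. Each summand is at most $\mathcal J^*$, because $|(\mathcal C^*P)_{ij}|\le|P|_1$. So $\tau\le mn\mathcal J^*$. If $\tau=0$, return $P=0$ and $Y=0$.

Otherwise, replace $g(X)$ by $g(\tau X)/\tau$. This divides $\mathcal J^*$, $\psi$ and the primal solutions by $\tau$, so now $\mathcal J^*\le1$. Run Algorithm 2 with $T=\lceil40/\epsilon\rceil$, and compute $d=-\psi(\bar Y_T)$.

If $d+8/T\le1/2$, then $\mathcal J^*\le1/2$ by Theorem 2. In that case halve $\tau$ and restart from the original $g$. There are at most $1+\log_2(mn)\le n^2$ runs, so all of them succeed with probability at least $1-1/n$.

In the last run, $d\ge1/4$. Put $Y=\bar Y_T/(1+4/T)$. Then $|\mathcal CY|_\infty\le1$, and $-\psi(Y)\ge d/(1+4/T)$ by convexity and $\psi(0)\le0$. Therefore

$$\mathcal J(\bar P_T)\le(1+32/T)\,d\le(1+32/T)(1+4/T)(-\psi(Y))\le(1+\epsilon)(-\psi(Y)).$$

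Return $\tau\bar P_T$ and $Y$. Each run has $O(Tk^5)$ sweeps, so Lemma 4 gives the operation count. ∎

### I. Proof of Theorem 4

Rename the data so that the constraint in (16) reads $\mathcal C^*P=\Sigma Z+E=X$, with $\Sigma=\operatorname{diag}(\sigma_i)$ and $\mathcal CY=(\Sigma Y,Y)$. We do not normalize $a,b$ here. Let $\ell=\lceil\log_2n\rceil$ and $\alpha=(\ell+2)(4\ell+2)$.

*Step 1: a crude solver.* We claim that for any $R$, using $O(\ell^2)$ SVDs, we can find a pair $P'$ and a matrix $D$ with

$$\mathcal C^*P'=R,\qquad|\mathcal CD|_\infty\le1,\qquad|P'|_1\le\alpha\langle R,D\rangle.\tag{28}$$

Split the rows into $\ell+2$ groups: those with $\sigma_i\ge1$, those with $\sigma_i<2^{-\ell}$, and those with $s\le\sigma_i<2s$ for $s=2^{-1},\dots,2^{-\ell}$. It suffices to obtain (28) on each group with $4\ell+2$ in place of $\alpha$. We then add the pairs and keep the best $D$, padded with zero rows. So consider one group, on which $R\neq0$.

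For the first group, take $P'=(\Sigma^{-1}R,0)$ and $D=\Sigma^{-1}O$, where $O$ is the polar factor of $\Sigma^{-1}R$. For the second, take $P'=(0,R)$, and let $D$ be $R$ with its nonzero columns normalized. In both cases $|\mathcal CD|_\infty\le1$ and $|P'|_1=\langle R,D\rangle$.

For the remaining groups, put $R_0=R$ and $t_l=2^{-l}\|R\|_F$. Obtain $R_{l+1}$ from $R_l$ in two steps. First remove the singular components with singular value above $t_{l+1}/s$. Then set to zero the columns of norm above $t_{l+1}$. The second step does not increase the spectral norm. So $D_l=R_l/(2t_l)$ satisfies $|\mathcal CD_l|_\infty\le1$ for all $l$.

By induction, $R_l=\Pi_lR\Pi'_l$ for orthogonal projections $\Pi_l,\Pi'_l$, with $\Pi'_l$ diagonal. Indeed, the removed left singular vectors lie in the range of $\Pi_l$. Hence $\langle R,D_l\rangle=\|R_l\|_F^2/(2t_l)$.

Assign the removed singular components to $\Sigma Z$ and the removed columns to $E$. Each removed piece costs at most its squared Frobenius norm divided by $t_{l+1}$. So round $l$ costs at most $\|R_l\|_F^2/t_{l+1}=4\langle R,D_l\rangle$. After $\ell$ rounds, assign $R_\ell$ to $E$, at cost at most $nt_\ell\le t_0=2\langle R,D_0\rangle$. The best $D_l$ proves the claim.

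*Step 2: boosting.* Apply (28) to $X$, and scale $X$ so that the resulting pair has cost one. Then $1/\alpha\le\mathcal J^*\le1$. Put $\eta=\epsilon/(2\alpha)$. In (5), now choose an even $k=O(\eta^{-1}\log(N/\eta))$ such that $N\phi(3-\eta)\le\eta$ and $\phi(3+\eta)\ge9$. Starting from $Y=0$, we decrease

$$F(Y)=\Phi(\mathcal CY)-\langle X,Y\rangle.$$

If $F(Y)\le F(0)\le\eta$ and $\rho=|\mathcal CY|_\infty$, then $\phi(\rho)\le\Phi(\mathcal CY)\le\eta+\rho$. But $\phi(\rho)\ge\rho+5$ for $\rho\ge3+\eta$. So $\rho\le3+\eta$, and

$$r:=F(Y)+(3+\eta)\mathcal J^*\ge\Phi(\mathcal CY)\ge0.$$

At the current $Y$, let $G=\nabla\Phi(\mathcal CY)$ and apply (28) to $R=X-\mathcal C^*G$. The pair $P=G+P'$ is feasible. If $R=0$, take $P'=0$ and $D=0$. Otherwise scale $D$ up to $|\mathcal CD|_\infty=1$.

Let $\delta^\circ$ be the decrease of $F$ under exact minimization along $D$. The derivative along $D$ vanishes at the minimizer. So (9), (10) and $\|V_{\mathcal CY}\|_F^2\le r$ give

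$$\langle R,D\rangle\le k\big(2\sqrt{r\delta^\circ}+\delta^\circ\big).\tag{29}$$

Put $K'=78\alpha^2k^2$. The optimal step lies in $[0,8]$, and the initial slope has size at most $1+k\Phi(\mathcal CY)\le1+5k$. Thus $O(\log(K'/\eta))$ bisection steps, each using one SVD, give a left endpoint with decrease $\delta\ge\max\{0,\delta^\circ-\eta/K'\}$. If $K'\delta\le\eta$, stop and return $P$. Otherwise take this step and repeat.

For every pair $Q$ with $|Q|_\infty\le3-\eta$, convexity gives

$$\eta\ge\Phi(Q)\ge\Phi(\mathcal CY)+\langle G,Q-\mathcal CY\rangle.$$

Maximize over $Q$ and substitute $G=P-P'$. This yields $(3-\eta)|P|_1\le\eta-F(Y)+6|P'|_1$. By (28) and (29), $6|P'|_1\le r/2+K'\delta^\circ$. Hence

$$(3-\eta)(|P|_1-\mathcal J^*)+r/2\le4\eta+K'\delta.\tag{30}$$

On stopping, (30) gives $|P|_1-\mathcal J^*\le2\eta\le\epsilon\mathcal J^*$. It also gives $\delta\ge(r-8\eta)/(2K')$ at every step. Initially $r\le4$, so $r\le9\eta$ after $O(K'\log(1/\eta))$ steps. Since $r\ge0$, at most $9K'$ further steps can have $K'\delta>\eta$. As $K'=\tilde O(1/\epsilon^2)$, the theorem follows. ∎

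### J. Proof of Theorem 5

The choice $C=AB$ has cost $2n$. For general $C$, put $D=A^TCB^T-\mathrm{Id}$. Multiplying by orthogonal block diagonal matrices shows that the cost is the nuclear norm of

$$\begin{pmatrix}\mathrm{Id}&\mathrm{Id}\\\mathrm{Id}&\mathrm{Id}+D\end{pmatrix}.$$

Choose an orthogonal $O$ with $\langle O,D\rangle=\|D\|_*$. For $c^2+s^2=1$, the matrix

$$\begin{pmatrix}-sO^T&c\,\mathrm{Id}\\c\,\mathrm{Id}&sO\end{pmatrix}$$

is orthogonal. Its inner product with the previous matrix is $2cn+s\|D\|_*$. Maximizing over $c,s$ shows that the cost is at least $(4n^2+\|D\|_*^2)^{1/2}$. A cost of at most $2n(1+\epsilon)$ therefore forces $\|D\|_*^2\le12\epsilon n^2$. Finally, $\|D\|_*=\|C-AB\|_*$ and $\|AB\|_*=n$. ∎
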